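\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gauss}{\mathsf{G}}
\newcommand{\GM}{\mathsf{GM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Len}{Len}

\title{An Intrinsic Wasserstein Distance for Gaussian Mixtures\\ on Arbitrary Vector Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies optimal transport between Gaussian mixtures on a vector bundle that need not be trivial. On a trivial bundle, Wilson, Needham, Park, Kundu and Srivastava proved that transport by Gaussian mixture couplings reduces to a discrete problem between the components. We obtain such a reduction for every bundle with a metric connection. We then prove that the resulting distance needs no restriction on couplings: it is the infimal length, in the ordinary Wasserstein metric of the total space, of a curve of mixtures whose components lie in distinct fibers at almost every time. The number of components may vary without bound along the curve. This characterization is new even for trivial bundles. We also show that the original identity holds unchanged for the Sasaki metric if and only if the holonomy group is contained in $\{\pm I\}$. For the shape space of triangles we reduce the distance between components to a minimization in one variable, and for spheres of any dimension we give two-sided bounds in closed form.
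\end{abstract}

\section{Introduction}

Directions, shapes and many other data objects are points of a curved manifold. A population of such objects is often summarized by a few cluster centers, each with a weight and a covariance on its tangent space. This summary is a mixture of Gaussians supported on fibers of the tangent bundle. Comparing two populations then requires comparing covariances that act on different vector spaces.

For mixtures on $\R^d$, Chen, Georgiou and Tannenbaum~\cite{CGT} studied a discrete transport problem between components, and Delon and Desolneux~\cite{DD} identified it with optimal transport over Gaussian mixture couplings. Mallasto and Feragen~\cite{MF} compared single Gaussians on tangent spaces using parallel transport. The main theorem of Wilson et al.~\cite{WNPKS} extends the identity of~\cite{DD} to trivial vector bundles. Tangent bundles of shape spaces are usually nontrivial, so in applications a point is removed from the manifold, and the distance depends on the chosen trivialization. Our goal is to remove the triviality assumption. Three issues arise.

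\begin{enumerate}
\item {\bf Comparing Fibers}: A connection identifies fibers along paths, and gives the total space its Sasaki metric~\cite{Sasaki}, whose distance function was studied by Sol\'orzano~\cite{Sol}. The identification depends on the path; see~\cite{DS} for the effect of this on bundle-valued means. In an optimal transport plan, different vectors of one Gaussian may follow different paths.

\item {\bf Couplings Between Components}: The arguments of~\cite{DD,WNPKS} rely on the existence of a Gaussian optimal coupling between two Gaussians. Dusson, Ehrlacher and Nouaime~\cite{DEN} proved a reduction for general identifiable mixtures, in which the optimal couplings between components are taken as given. We will see that on most bundles these couplings are not Gaussian.

\item {\bf Relation to the Wasserstein Distance}: Restricting the couplings generally increases the cost. In the Euclidean case, it is observed in~\cite{CGT} that the mixture distance dominates the Wasserstein length of a suitable path of mixtures, and the metric that the Wasserstein distance induces on mixture weights is studied in a small variance limit in~\cite{LZ}. We seek an exact description of the mixture distance in terms of unrestricted transport.
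\end{enumerate}

\noindent Our contributions are the following.
\begin{enumerate}
\item For every vector bundle with a metric connection $\nabla$, we show that three quantities agree: a transport cost $MW_2^\nabla$ over Gaussian mixture couplings, a finite linear program, and the infimal Wasserstein length of a curve of mixtures with distinct basepoints at almost every time (Theorem~\ref{thm:main}). For a trivial connection, the first equality is the theorem of~\cite{WNPKS}. The second is the main work of this paper, and to our knowledge it is new in that case too.

\item We determine exactly when the identity of~\cite{WNPKS} survives without modification for a Sasaki metric (Theorem~\ref{thm:rigidity}). Over a simply connected base, this forces the bundle to be trivial.

\item We give an exact formula for the cost matrix of the linear program on $\s^2$, and dimension-free bounds on $\s^n$. Neither needs a puncture or a moving frame.
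\end{enumerate}

Section~\ref{sec:background} collects known results. Section~\ref{sec:main} constructs the distance and proves both theorems. Section~\ref{sec:spheres} treats spheres, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Background on Wasserstein Distances}\label{sec:background}

\subsection{Classical Wasserstein Distance}

\paragraph{Metric Spaces}
For probability measures with finite second moments on a metric space $(X,d)$, let $\Pi(\mu_0,\mu_1)$ be the set of couplings and put
\[
W_2^X(\mu_0,\mu_1)^2=\inf_{\pi\in\Pi(\mu_0,\mu_1)}\int d(x,y)^2\,d\pi(x,y).
\]
All our spaces have Polish topologies. We use the following facts from \cite[Chapter 4 and Theorem 5.10]{Villani}. The infimum is attained, and it is lower semicontinuous under weak convergence of the marginals. A coupling is optimal if and only if its support is \emph{$d^2$-cyclically monotone}, which means that $\sum_i d(x_i,y_i)^2\le\sum_i d(x_i,y_{i+1})^2$ for every finite, cyclically indexed family of points $(x_i,y_i)$ of the support.

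The length of a curve $c$ is $\Len_d(c)=\sup\sum_i d(c(t_i),c(t_{i+1}))$, where the supremum is over partitions. An absolutely continuous curve has a metric derivative $\lim_{s\to t}d(c(s),c(t))/|s-t|$ for almost every $t$, and its length is the integral of this derivative \cite[Section 1.1]{AGS}.

\paragraph{Gaussian Distributions}
For positive definite operators on a finite-dimensional inner product space, the \emph{Bures--Wasserstein distance} is given by
\[
B(\Sigma_0,\Sigma_1)^2=\tr\Big(\Sigma_0+\Sigma_1-2\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\big)^{1/2}\Big).
\]

\begin{proposition}[See \cite{Takatsu,BJL}]\label{prop:bures}
The Wasserstein distance between $N(0,\Sigma_0)$ and $N(0,\Sigma_1)$ is $B(\Sigma_0,\Sigma_1)$, and this is at most the Frobenius norm $\|\Sigma_0^{1/2}-\Sigma_1^{1/2}\|_F$. The unique optimal coupling is the Gaussian measure $(I,T)_\#N(0,\Sigma_0)$, where $T$ is the positive definite solution of $T\Sigma_0T=\Sigma_1$. Moreover, $B$ is the distance of the Riemannian metric
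\[
|\dot\Sigma|^2=\tr(S\Sigma S),\qquad\text{where } S=S^T \text{ and } \dot\Sigma=S\Sigma+\Sigma S,
\]
and any two positive definite operators are joined by a minimizing geodesic.
\end{proposition}

\subsection{Gaussian Mixtures and the Sasaki Metric}

Throughout, $\cM$ is a connected Riemannian manifold of positive dimension, without boundary and not necessarily complete. The vector bundle $p:\cE\to\cM$ has rank $d\geq1$, a smooth inner product, and a metric connection $\nabla$. Every vector bundle admits these structures. A \emph{path} is a Lipschitz map $\gamma:[0,1]\to\cM$. Its length is $L(\gamma)$, and parallel transport along it is a linear isometry $P_\gamma:\cE_{\gamma(0)}\to\cE_{\gamma(1)}$. The maps $P_\gamma$ for loops at $m$ form the \emph{holonomy group} at $m$.

In the \emph{Sasaki metric}, a curve $v(t)\in\cE_{\gamma(t)}$ has squared speed $|\dot\gamma|^2+|\nabla_tv|^2$. The distance of this Riemannian metric is \cite[Proposition 3.12]{Sol}
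\begin{equation}\label{eq:sasaki}
d_\cE(u,v)^2=\inf_{\gamma:\,p(u)\to p(v)}\big\{L(\gamma)^2+|P_\gamma u-v|^2\big\}.
\end{equation}
In particular, $d_\cE(u,v)\ge d_\cM(p(u),p(v))$ and $d_\cE(u,v)\ge\big||u|-|v|\big|$. We write $W_2^\cE$ for the associated Wasserstein distance.

\begin{definition}[\cite{WNPKS}]
For $m\in\cM$ and a positive definite operator $\Sigma$ on $\cE_m$, let $N_\cE(m,\Sigma)$ be the centered Gaussian on $\cE_m$ with covariance $\Sigma$. These measures form the set $\gauss(\cE)$, and their finite convex combinations form $\GM(\cE)$. For $\mu=\sum_kw_k\eta_k\in\GM(\cE)$, put $\mu^*=\sum_kw_k\delta_{\eta_k}$.

A \emph{Gaussian mixture coupling} of $\mu_0,\mu_1\in\GM(\cE)$ is a finite sum $\pi=\sum_j\omega_j\pi^j\in\Pi(\mu_0,\mu_1)$, where $\omega_j>0$ and $\pi^j$ is a centered, possibly degenerate Gaussian on some $\cE_{x_j}\oplus\cE_{y_j}$.
\end{definition}

The measure $\mu^*$ depends only on $\mu$; this also follows from Lemma~\ref{lem:ident} below. Let $MW_2^\cE(\mu_0,\mu_1)^2$ be the infimum of $\int d_\cE^2\,d\pi$ over Gaussian mixture couplings. Let $W_2^{\gauss(\cE)}$ be the Wasserstein distance over the metric space $(\gauss(\cE),W_2^\cE)$. An isometric trivialization of $\cE$ determines a connection for which $d_\cE$ is the product metric. For a Riemannian base, the theorem that we extend therefore reads as follows.

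\begin{theorem}[{\cite[Theorem 2]{WNPKS}}]\label{thm:old}
If $\nabla$ comes from an isometric trivialization, then $MW_2^\cE(\mu_0,\mu_1)=W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*)$ for all $\mu_0,\mu_1\in\GM(\cE)$.
\end{theorem}

\section{Distances Between Gaussian Mixtures on Arbitrary Bundles}\label{sec:main}

\subsection{Preliminaries on the Space of Gaussian Mixtures}

\paragraph{A Riemannian Metric on Gaussians}
We identify $\gauss(\cE)$ with the bundle of positive definite operators on the fibers. A curve $\eta(t)=N_\cE(m(t),\Sigma(t))$ is given the squared speed
\begin{equation}\label{eq:metricG}
|\dot\eta|^2=|\dot m|^2+\tr(S\Sigma S),\qquad\text{where } S=S^T \text{ and } \nabla_t\Sigma=S\Sigma+\Sigma S .
\end{equation}
This defines a smooth Riemannian metric. Denote its distance by $D$.

\begin{proposition}\label{prop:D}
For $\eta_i=N_\cE(m_i,\Sigma_i)$,
\begin{equation}\label{eq:D}
D(\eta_0,\eta_1)^2=\inf_{\gamma:\,m_0\to m_1}\big\{L(\gamma)^2+B(P_\gamma\Sigma_0P_\gamma^{-1},\Sigma_1)^2\big\}.
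\end{equation}
\end{proposition}

\begin{proof}
Write a curve from $\eta_0$ to $\eta_1$ over a path $\gamma$ as $\Sigma(t)=P_tc(t)P_t^{-1}$, where $P_t$ is transport along $\gamma|_{[0,t]}$. Then $c$ joins $\Sigma_0$ to $P_\gamma^{-1}\Sigma_1P_\gamma$ among operators on $\cE_{m_0}$, and $|\dot\eta|^2=|\dot\gamma|^2+|\dot c|^2$. By Minkowski's inequality and Proposition~\ref{prop:bures}, the squared length of the curve is at least the expression in braces. Equality holds if $\gamma$ has constant speed and $c$ is a minimizing geodesic.
\end{proof}

\paragraph{Identifiability and Continuity}
We need more than the identifiability among finite mixtures proved in~\cite{WNPKS}. Let $\overline\gauss(\cE)$ be the bundle of positive semidefinite operators, regarded as possibly degenerate Gaussians.

\begin{lemma}\label{lem:ident}
Let $\mu\in\GM(\cE)$.
\begin{enumerate}
\item If $Q$ is a Borel probability measure on $\overline\gauss(\cE)$ with $\int\eta\,dQ(\eta)=\mu$, then $Q=\mu^*$.
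\item If $\mu_n\in\GM(\cE)$ and $W_2^\cE(\mu_n,\mu)\to0$, then $\mu_n^*\to\mu^*$ weakly on $\gauss(\cE)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $Q$ and $\mu^*$ project to the finitely supported measure $p_\#\mu$, so it suffices to treat one fiber. Comparing characteristic functions gives
\[
\int e^{-t\langle\Sigma\xi,\xi\rangle}\,dQ(\Sigma)=\int e^{-t\langle\Sigma\xi,\xi\rangle}\,d\mu^*(\Sigma)
\]
for all vectors $\xi$ and all $t\geq0$. By uniqueness of Laplace transforms, $\langle\Sigma\xi,\xi\rangle$ has the same law under $Q$ and $\mu^*$. Taking $\xi=e_i+e_j$, $i\le j$, for a basis $(e_i)$ shows that $Q$ has finite support. For generic $\xi$, the map $\Sigma\mapsto\langle\Sigma\xi,\xi\rangle$ is injective on the union of the two supports. Hence $Q=\mu^*$.

For the second claim, $p_\#\mu_n$ converges weakly, and $\int\tr\Sigma\,d\mu_n^*=\int|v|^2d\mu_n$ is bounded because $v\mapsto|v|$ is $1$-Lipschitz. Thus $(\mu_n^*)$ is tight on $\overline\gauss(\cE)$. For bounded continuous $f$ on $\cE$, the function $\eta\mapsto\int f\,d\eta$ is bounded and continuous. Every limit point $Q$ therefore satisfies $\int\eta\,dQ=\mu$, and so equals $\mu^*$. All these measures are carried by the open subset $\gauss(\cE)$, so the convergence holds there too.
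\end{proof}

Let $\sum_j\omega_j\pi^j$ be a Gaussian mixture coupling, and let $\pi^j_0,\pi^j_1$ be the marginals of $\pi^j$. The first part of the lemma gives
\begin{equation}\label{eq:induced}
\sum_j\omega_j\delta_{(\pi^j_0,\pi^j_1)}\in\Pi(\mu_0^*,\mu_1^*).
\end{equation}

\subsection{Gaussian Mixture Couplings on Bundles with Connection}

\paragraph{The Mixture Distance of a Connection}
Formula \eqref{eq:sasaki} selects a path for each pair of vectors. We instead select one path for each component of a coupling.

\begin{definition}
The \emph{mixture Wasserstein distance of $\nabla$} is given by
\[
MW_2^\nabla(\mu_0,\mu_1)^2=\inf\sum_j\omega_j\int\big(L(\gamma_j)^2+|P_{\gamma_j}u-v|^2\big)\,d\pi^j(u,v).
\]
The infimum is over Gaussian mixture couplings $\sum_j\omega_j\pi^j$ of $\mu_0,\mu_1$ and paths $\gamma_j$ from $x_j$ to $y_j$.
\end{definition}

If $\nabla$ comes from a trivialization, then $P_\gamma$ depends only on the endpoints, and $MW_2^\nabla=MW_2^\cE$ is the distance of~\cite{WNPKS}. The next proof follows the scheme of \cite[Proposition 4]{DD}. We write $W_2^D$ for the Wasserstein distance over $(\gauss(\cE),D)$.

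\begin{proposition}\label{prop:static}
For all $\mu_0,\mu_1\in\GM(\cE)$,
\begin{equation}\label{eq:chain}
W_2^\cE(\mu_0,\mu_1)\le W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*)\le MW_2^\cE(\mu_0,\mu_1)\le MW_2^\nabla(\mu_0,\mu_1)=W_2^D(\mu_0^*,\mu_1^*).
\end{equation}
In particular, $MW_2^\nabla$ is a metric.
\end{proposition}

\begin{proof}
The first inequality follows by mixing optimal couplings between components, the second from \eqref{eq:induced}, and the third from \eqref{eq:sasaki}. By Propositions~\ref{prop:bures} and~\ref{prop:D}, the cost of a pair $(\pi^j,\gamma_j)$ is at least $D(\pi_0^j,\pi_1^j)^2$. Together with \eqref{eq:induced}, this gives $MW_2^\nabla\ge W_2^D$. Conversely, take an optimal coupling of $\mu_0^*,\mu_1^*$. For each pair of components in its support, choose a nearly optimal path $\gamma$ in \eqref{eq:D} and the Gaussian coupling that is optimal for $|P_\gamma u-v|^2$. Their mixture has cost arbitrarily close to $W_2^D(\mu_0^*,\mu_1^*)^2$.
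\end{proof}

\paragraph{When Gaussian Couplings Are Optimal}
We now find the exact range of validity of the identity in Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:rigidity}
The following are equivalent.
\begin{enumerate}
\item[(a)] The holonomy groups of $\nabla$ are contained in $\{\pm I\}$.
\item[(b)] $MW_2^\nabla(\mu_0,\mu_1)=W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*)$ for all $\mu_0,\mu_1\in\GM(\cE)$.
\item[(c)] $MW_2^\cE(\mu_0,\mu_1)=W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*)$ for all $\mu_0,\mu_1\in\GM(\cE)$.
\item[(d)] Any two Gaussians in a common fiber have a Gaussian coupling that is optimal for $W_2^\cE$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\eta_i=N_\cE(m_i,\Sigma_i)$, and let $P$ be transport along some path from $m_0$ to $m_1$. Every other path gives $\pm P$, so
\[
D(\eta_0,\eta_1)^2=d_\cM(m_0,m_1)^2+B(P\Sigma_0P^{-1},\Sigma_1)^2 .
\]
Let $(X,Y)$ be any coupling of $\eta_0,\eta_1$. Let $\epsilon=1$ if $\langle PX,Y\rangle\geq0$ and $\epsilon=-1$ otherwise. Then $d_\cE(X,Y)^2\ge d_\cM(m_0,m_1)^2+|PX-\epsilon Y|^2$. Take a uniform random sign $\xi$ independent of $(X,Y)$. The sign $\xi\epsilon$ is also uniform and independent of $(X,Y)$. Since centered Gaussians are symmetric, $(\xi PX,\xi\epsilon Y)$ is a coupling of $P_\#\eta_0$ and $\eta_1$. Hence $\mathbb E|PX-\epsilon Y|^2\ge B(P\Sigma_0P^{-1},\Sigma_1)^2$. Thus $W_2^\cE\ge D$ on $\gauss(\cE)$, and (b) follows from \eqref{eq:chain}.

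(b)$\Rightarrow$(c) is immediate from \eqref{eq:chain}.

(c)$\Rightarrow$(d). For two Gaussians in $\cE_m$, \eqref{eq:induced} shows that $(MW_2^\cE)^2$ is the infimum of the cost over Gaussian couplings. The joint covariances of these couplings form a compact set. The cost is continuous on this set by dominated convergence, since $d_\cE(u,v)\le|u-v|$ on $\cE_m$. So the infimum is attained, and by (c) it equals $(W_2^\cE)^2$.

(d)$\Rightarrow$(a). Suppose that $U=P_\gamma\ne\pm I$ for a loop $\gamma$ at $m$. As $U$ is not scalar, there is a positive definite $\Sigma$ with $U\Sigma U^{-1}\ne\Sigma$. Suppose that a Gaussian coupling $\pi$ of $N_\cE(m,\Sigma)$ and $N_\cE(m,U\Sigma U^{-1})$ is optimal. Its support is a $d_\cE^2$-cyclically monotone linear subspace $V\subset\cE_m\oplus\cE_m$. We examine $V$ at small and at large scales.

Transport around a loop at $m$ tends to $I$ as the length of the loop tends to zero. Therefore, for $u,v\in\cE_m$,
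\[
s^{-2}d_\cE(su,sv)^2=\inf_{\beta:\,m\to m}\big\{s^{-2}L(\beta)^2+|P_\beta u-v|^2\big\}\longrightarrow|u-v|^2\qquad(s\to0).
\]
Since $V$ is invariant under dilations, it is cyclically monotone for the Euclidean cost as well. So $\pi$ is the Euclidean optimal coupling, and $V$ is the graph of a positive definite $T\neq I$.

For every $s>0$, the dilation of $\pi$ by $s$ has support $V$. It is thus optimal for $d_\cE^2$ between $N_\cE(m,s^2\Sigma)$ and $N_\cE(m,s^2U\Sigma U^{-1})$. The map $U$ transports the first measure to the second at cost at most $L(\gamma)^2$. Consequently,
\[
s^2\int\big(|Tv|-|v|\big)^2\,dN(0,\Sigma)(v)\le L(\gamma)^2\qquad\text{for all }s>0 .
\]
This forces $T$ to be orthogonal. Being positive definite, it equals $I$, a contradiction.
\end{proof}

\begin{corollary}
A bundle $\cE$ has a metric connection satisfying (c) if and only if $\cE\cong\mathcal L^{\oplus d}$ for a real line bundle $\mathcal L$. If $\cM$ is simply connected, this holds if and only if $\cE$ is trivial.
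\end{corollary}

\begin{proof}
Under (a), parallel transport of an orthonormal basis gives a frame defined up to one common sign. Its vectors span $d$ mutually isomorphic line subbundles. Conversely, polar decomposition makes an isomorphism $\cE\cong\mathcal L^{\oplus d}$ isometric, and the sum of $d$ copies of the metric connection on $\mathcal L$ satisfies (a). Line bundles over a simply connected manifold are trivial.
\end{proof}

For example, the identity of Theorem~\ref{thm:old} holds on the M\"obius bundle. It fails for every metric connection on the tangent bundle of a planar Kendall shape space $\mathbb{CP}^n$, $n\geq1$, whose Euler characteristic is nonzero.

\subsection{The Mixture Distance as a Wasserstein Length}

Although the inequalities in \eqref{eq:chain} can be strict, we will show that all of these distances assign the same length to a large class of curves. In this subsection we abbreviate $W=W_2^\cE$ and $\cD=MW_2^\nabla$.

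\begin{definition}
A mixture is \emph{separated} if its distinct components have distinct basepoints. A curve $(\mu_t)_{t\in[0,1]}$ in $\GM(\cE)$ is \emph{admissible} if it is absolutely continuous for $W$ and $\mu_t$ is separated for almost every $t$.
\end{definition}

We assume no bound on the number of components, and no lower bound on the weights or on the distances between basepoints. Components may split and merge infinitely often, and the endpoints need not be separated. In particular, we are not given trajectories for the components. (For countably many atoms, Pinzi~\cite{Pinzi} shows that a decomposition into countably many trajectories can fail to exist.) We first prove two estimates for a fixed number of components, and then reduce to that case by Baire's theorem.

\paragraph{A Fixed Number of Components}
Let $\Theta_K$ be the manifold of tuples $\theta=(w_k,\eta_k)_{k=1}^K$ with $w_k>0$, $\sum_kw_k=1$, and pairwise distinct $\eta_k=N_\cE(m_k,\Sigma_k)$. Put $\mu_\theta=\sum_kw_k\eta_k$ and $|w-w'|=\sum_k|w_k-w_k'|$. The first estimate below is a bundle version of the first-order identifiability bounds for finite mixtures; compare~\cite{HN}.

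\begin{lemma}\label{lem:local}
Every $\theta_0\in\Theta_K$ has a neighborhood $\cU$ and a constant $C$ such that, for $\theta,\theta'\in\cU$,
\begin{gather}
|w-w'|+\sum_kD(\eta_k,\eta_k')\le C\,W(\mu_\theta,\mu_{\theta'}),\label{eq:loc1}\\
C^{-1}|w-w'|\le\cD(\mu_\theta,\mu_{\theta'})^2\le\sum_kw_kD(\eta_k,\eta_k')^2+C|w-w'|.\label{eq:loc2}
\end{gather}
If $\mu_{\theta_0}$ is separated, we can also arrange that
\begin{equation}\label{eq:loc3}
|w-w'|\le C\,W(\mu_\theta,\mu_{\theta'})^2.
\end{equation}
\end{lemma}

\begin{proof}
For $f\in C_c^\infty(\cE)$, the function $\theta\mapsto\int f\,d\mu_\theta$ is smooth. We claim that the differentials of these functions span the cotangent space at $\theta_0$. Suppose that they all annihilate a tangent vector, written $(\dot w_k,\dot m_k,\dot\Sigma_k)_k$ using an orthonormal frame near each basepoint. Fix a basepoint $m$. Take $f(x,v)=\chi(x)g(v)$, where $g\in C_c^\infty(\R^d)$ is arbitrary and $\chi$ is supported near $m$, away from the other basepoints. We obtain
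\[
\sum_{k:\,m_k=m}\Big[\chi(m)\big(\dot w_k+w_kq_k(v)\big)+w_k\,d\chi(\dot m_k)\Big]\phi_k(v)=0\qquad\text{for all }v\in\R^d .
\]
Here $\phi_k$ is the density of $N(0,\Sigma_k)$, and
$q_k(v)=\frac12\langle\Sigma_k^{-1}\dot\Sigma_k\Sigma_k^{-1}v,v\rangle-\frac12\tr(\Sigma_k^{-1}\dot\Sigma_k)$.
For generic $v$, the numbers $\langle\Sigma_k^{-1}v,v\rangle$ occurring in the sum are distinct. The densities then decay at different Gaussian rates on the line $\R v$, so each polynomial in brackets vanishes on that line. By continuity, each vanishes identically. Taking $\chi=1$ near $m$ gives $\dot\Sigma_k=0$ and then $\dot w_k=0$. General $\chi$ gives $\dot m_k=0$. This proves the claim.

By the inverse function theorem, finitely many functions $\int f_i\,d\mu_\theta$ form a chart near $\theta_0$. Each satisfies $|\int f_i\,d\mu_\theta-\int f_i\,d\mu_{\theta'}|\le\mathrm{Lip}(f_i)W(\mu_\theta,\mu_{\theta'})$. Since $D$ is a Riemannian distance, \eqref{eq:loc1} follows on a smaller neighborhood.

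For small $\cU$, the distances $D(\eta_k,\eta_\ell')$ with $k\neq\ell$ are bounded above and below by positive constants. Every coupling of $w,w'$ has off-diagonal mass at least $\frac12|w-w'|$, and some coupling has exactly this mass. Proposition~\ref{prop:static} now gives \eqref{eq:loc2}. If $\mu_{\theta_0}$ is separated, the same lower bound applies to the basepoints. This gives \eqref{eq:loc3}, because $W(\mu,\mu')\ge W_2^\cM(p_\#\mu,p_\#\mu')$.
\end{proof}

The next lemma uses the principle that gradient fields are the optimal velocities in Wasserstein space \cite[Chapter 8]{AGS}. Separation allows the velocities of all components to come from a single potential.

\begin{lemma}\label{lem:speed}
Let $\theta\in\Theta_K$, with $\mu_\theta$ separated. Suppose that $\theta_n\to\theta$, that $0\ne h_n\to0$, and that $(\theta_n-\theta)/h_n$ converges in a chart to a tangent vector $(\dot w_k,\dot\eta_k)_k$ with all $\dot w_k=0$. If $W(\mu_{\theta_n},\mu_\theta)\le|h_n|$ for all $n$, then $\sum_kw_k|\dot\eta_k|^2\le1$.
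\end{lemma}

\begin{proof}
Write $\mu=\mu_\theta$, and represent $\dot\eta_k$ by $(\dot m_k,S_k)$ as in \eqref{eq:metricG}. For $v\in\cE_{m_k}$, let $X(v)\in T_v\cE$ have horizontal part $\dot m_k$ and vertical part $S_kv$. The basepoints are distinct, so this defines a vector field along the support of $\mu$, with $\|X\|_{L^2(\mu)}^2=\sum_kw_k|\dot\eta_k|^2$.

Let $P_t$ be transport along a smooth curve with initial velocity $\dot m_k$. The pushforward of $\eta_k$ by $v\mapsto P_t(v+tS_kv)$ is a curve in $\gauss(\cE)$ with initial velocity $\dot\eta_k$, and the point $v$ moves with initial velocity $X(v)$. Computing the differential of $\theta\mapsto\int f\,d\mu_\theta$ along these curves, we find for $f\in C_c^\infty(\cE)$ that
\[
\lim_n\frac1{h_n}\Big(\int f\,d\mu_{\theta_n}-\int f\,d\mu\Big)=\int\langle\grad f,X\rangle\,d\mu .
\]
The function $|\grad f|$ is Lipschitz. Integrating along nearly shortest curves gives
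\[
|f(v')-f(v)|\le|\grad f(v)|\,d_\cE(v,v')+C_f\,d_\cE(v,v')^2 .
\]
Integrate this against an optimal coupling of $\mu,\mu_{\theta_n}$, apply Cauchy--Schwarz, and divide by $|h_n|$. In the limit,
\begin{equation}\label{eq:dual}
\int\langle\grad f,X\rangle\,d\mu\le\|\grad f\|_{L^2(\mu)} .
\end{equation}

Choose $\psi\in C_c^\infty(\cM)$ with $\grad\psi(m_k)=\dot m_k$. Choose a compactly supported smooth field $A$ of symmetric operators on $\cE$ with $A(m_k)=S_k$ and $\nabla A(m_k)=0$. Both exist because we prescribe first derivatives at finitely many distinct points. The function
\[
f_\infty(v)=\psi(p(v))+\tfrac12\langle A(p(v))v,v\rangle
\]
has gradient $X$ on the support of $\mu$. Let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$, and put $f_R(v)=\chi(|v|/R)f_\infty(v)$. Then $f_R\in C_c^\infty(\cE)$. The gradient of the cutoff is $O(1/R)$, and $f_\infty,X\in L^2(\mu)$, so $\grad f_R\to X$ in $L^2(\mu)$ as $R\to\infty$. Now \eqref{eq:dual} yields $\|X\|_{L^2(\mu)}^2\le\|X\|_{L^2(\mu)}$.
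\end{proof}

\paragraph{A Varying Number of Components}

\begin{lemma}\label{lem:baire}
Let $(\mu_t)_{t\in[0,\Lambda]}$ be a curve in $\GM(\cE)$ that is $1$-Lipschitz for $W$ and separated for almost every $t$. Then it is $1$-Lipschitz for $\cD$.
\end{lemma}

\begin{proof}
Let $F$ be the set of times in $(0,\Lambda)$ having no neighborhood on which the curve is $1$-Lipschitz for $\cD$. It is closed in $(0,\Lambda)$. We first note that
\begin{equation}\label{eq:gap}
(a,b)\cap F=\emptyset\quad\Longrightarrow\quad\cD(\mu_a,\mu_b)\le b-a .
\end{equation}
Indeed, the triangle inequality gives the corresponding bound on compact subintervals of $(a,b)$. It passes to the endpoints by Lemma~\ref{lem:ident}(2) and the weak lower semicontinuity of $W_2^D$. It thus suffices to show that $F$ is empty. Suppose it is not.

\emph{Step 1: parameters on a portion of $F$.}
Let $K(t)$ be the number of atoms of $\mu_t^*$. By Lemma~\ref{lem:ident}(2), the sets $\{t:K(t)\le n\}$ are closed. They cover the locally compact space $F$. By Baire's theorem, there is an open interval $J$ meeting $F$ such that $K(t)$ is bounded on $F\cap J$. Let $t_0\in F\cap J$ attain the maximum value $K$.

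For $t\in F$ near $t_0$, the measure $\mu_t^*$ is weakly close to $\mu_{t_0}^*$ and has at most $K$ atoms. It therefore has exactly one atom near each atom of $\mu_{t_0}^*$, with nearly the same weight. After shrinking $J$ around $t_0$, we can write $\mu_t=\mu_{\theta(t)}$ for $t\in F\cap J$. Here $\theta(t)=(w_k(t),\eta_k(t))_k$ lies in the neighborhood $\cU$ that Lemma~\ref{lem:local} assigns to $\theta(t_0)$. By \eqref{eq:loc1}, $\theta$ is Lipschitz on $F\cap J$.

Call $t\in F\cap J$ \emph{typical} if it is a Lebesgue density point of $F$, the map $\theta$ is differentiable along $F$ at $t$, and $\mu_t$ is separated. Almost every point of $F\cap J$ is typical.

\emph{Step 2: the weights change only across gaps.}
At a typical $t$, inequality \eqref{eq:loc3}, applied near $\theta(t)$, gives $|w(s)-w(t)|=O(|s-t|^2)$ as $s\to t$ in $F$. Hence $\dot w(t)=0$.

For $s<t$ in $F\cap J$, call the components $(a,b)$ of $[s,t]\setminus F$ \emph{gaps}, and put
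\[
g(s,t)=g(t,s)=\sum_{\text{gaps}}(b-a)^2 .
\]
Extend $w$ affinely across the gaps. The extension is Lipschitz on $[s,t]$, and its derivative vanishes almost everywhere on $F$. Thus $w(t)-w(s)=\sum_{\text{gaps}}(w(b)-w(a))$. The lower bound in \eqref{eq:loc2}, together with \eqref{eq:gap}, gives $|w(b)-w(a)|\le C(b-a)^2$. So $|w(t)-w(s)|\le Cg(s,t)$. The upper bound in \eqref{eq:loc2} now yields
\begin{equation}\label{eq:key}
\cD(\mu_t,\mu_s)^2\le\sum_kw_k(t)\,D(\eta_k(t),\eta_k(s))^2+C^2g(s,t)\qquad\text{for distinct } s,t\in F\cap J .
\end{equation}

\emph{Step 3: the speed.}
Since $g(s,t)\le|s-t|^2$, inequality \eqref{eq:key} shows that the curve is Lipschitz for $\cD$ on $F\cap J$. It is then Lipschitz on all of $J$: split a compact subinterval at its first and last points in $F$, if there are any, and use \eqref{eq:gap} on the outer pieces. So its metric derivative for $\cD$ exists almost everywhere in $J$.

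Off $F$, this derivative is at most $1$. Let $t$ be typical. As $t$ is a density point, the gaps between $s$ and $t$ have total length $o(|s-t|)$, and so $g(s,t)=o(|s-t|^2)$. Letting $s\to t$ within $F$ in \eqref{eq:key}, and applying Lemma~\ref{lem:speed}, we get
\[
\limsup_{F\ni s\to t}\frac{\cD(\mu_t,\mu_s)^2}{|s-t|^2}\le\sum_kw_k(t)|\dot\eta_k(t)|^2\le1 .
\]
The metric derivative is therefore at most $1$ almost everywhere in $J$. Hence the curve is $1$-Lipschitz for $\cD$ on $J$, which contradicts $t_0\in F$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\cE\to\cM$ be any vector bundle with an inner product and a metric connection $\nabla$. Every admissible curve has the same length with respect to each of the distances in \eqref{eq:chain}. Moreover, for all $\mu_i=\sum_kw_i^k\eta_i^k\in\GM(\cE)$, $i\in\{0,1\}$,
\begin{equation}\label{eq:main}
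MW_2^\nabla(\mu_0,\mu_1)=\Big(\min_{\omega\in\Pi(w_0,w_1)}\sum_{k,\ell}\omega_{k\ell}\,D(\eta_0^k,\eta_1^\ell)^2\Big)^{1/2}=\inf_{(\mu_t)}\Len_{W_2^\cE}\big((\mu_t)\big),
\end{equation}
where $D$ is given by \eqref{eq:D} and the infimum is over admissible curves from $\mu_0$ to $\mu_1$.
\end{theorem}

\begin{proof}
The first equality in \eqref{eq:main} is Proposition~\ref{prop:static}. Let $(\mu_t)$ be admissible, and let $\sigma(t)$ be its $W$-length on $[0,t]$. Then $\mu_t=\tilde\mu_{\sigma(t)}$ for a curve $\tilde\mu$ that is $1$-Lipschitz for $W$. The function $\sigma$ is absolutely continuous, so it maps null sets to null sets, and $\tilde\mu$ is separated almost everywhere. Lemma~\ref{lem:baire} gives $\cD(\mu_s,\mu_t)\le|\sigma(t)-\sigma(s)|$. With \eqref{eq:chain}, this proves that all the lengths agree. It also proves that the infimum in \eqref{eq:main} is at least $\cD(\mu_0,\mu_1)$.

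For the reverse inequality, fix $\varepsilon>0$ and an optimal $\omega$. Write $\eta_i^k=N_\cE(m_i^k,\Sigma_i^k)$. For each pair $j=(k,\ell)$ with $\omega_j>0$, choose a path $\gamma_j$ from $m_0^k$ to $m_1^\ell$ such that
\begin{equation}\label{eq:near}
\|\dot\gamma_j\|_\infty^2+B(P_{\gamma_j}\Sigma_0^kP_{\gamma_j}^{-1},\Sigma_1^\ell)^2<D(\eta_0^k,\eta_1^\ell)^2+\varepsilon .
\end{equation}
We perturb these paths in turn, so that any two agree only on a null set of times. Let $e$ be a Lipschitz unit vector field along $\gamma_j$, and put
\[
\gamma_j^a(t)=\exp_{\gamma_j(t)}\big(a\,t(1-t)e(t)\big).
\]
As $a\to0$, these paths and their derivatives converge in $L^\infty$ to those of $\gamma_j$. Hence \eqref{eq:near} persists for small $a$. For small $a$, the map $a\mapsto\gamma_j^a(t)$ is injective for every $t\in(0,1)$. Given a previously chosen path $\beta$, the sets $\{t\in(0,1):\gamma_j^a(t)=\beta(t)\}$ are thus disjoint for distinct $a$. All but countably many of them are null, so a suitable $a$ exists.

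Over each perturbed path, lift a minimizing Bures--Wasserstein geodesic as in the proof of Proposition~\ref{prop:D}. This gives a curve $\eta_j(t)$ from $\eta_0^k$ to $\eta_1^\ell$ whose squared speed is at most the left side of \eqref{eq:near}. The mixture $\mu_t=\sum_j\omega_j\eta_j(t)$ is separated for almost every $t$, and
\[
W(\mu_s,\mu_t)^2\le\sum_j\omega_jD(\eta_j(s),\eta_j(t))^2\le|s-t|^2\big(\cD(\mu_0,\mu_1)^2+\varepsilon\big).
\]
So the curve is admissible, with length at most $(\cD(\mu_0,\mu_1)^2+\varepsilon)^{1/2}$.
\end{proof}

The separation condition is necessary, on every bundle.

\begin{example}
Fix $m\in\cM$, and for $0\le t\le\frac12$ let
\[
\nu_t=\tfrac12N_\cE\big(m,(1+t)^2I\big)+\tfrac12N_\cE\big(m,(1-t)^2I\big).
\]
Then $\cD(\nu_0,\nu_t)=t\sqrt d$. Let $\phi_\pm$ be the densities of the two Gaussians. In $\cE_m$, the curve solves the continuity equation with velocity
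\[
u_t(v)=\frac{\phi_+(v)/(1+t)-\phi_-(v)/(1-t)}{\phi_+(v)+\phi_-(v)}\,v .
\]
We have $|u_t(v)|\le2|v|$, and $u_t\to0$ pointwise as $t\to0$. So $\|u_t\|_{L^2(\nu_t)}\to0$. This norm bounds the Euclidean Wasserstein speed \cite[Theorem 8.3.1]{AGS}, and hence the $W$-speed. The $W$-length on $[0,t]$ is therefore $o(t)$, which is less than $\cD(\nu_0,\nu_t)$ for small $t$.

Moving one basepoint of $\nu_t$ by a distance $t^2$ gives separated mixtures $\nu_t'$ with $\cD(\nu_0,\nu_t')/W(\nu_0,\nu_t')\to\infty$. Thus $W$ and $\cD$ are not even locally bi-Lipschitz equivalent on separated mixtures, although they give the same lengths to admissible curves.
\end{example}

\begin{remark}
The base metric in~\cite{WNPKS} need not be Riemannian. The first equality in \eqref{eq:main}, with $D$ defined by \eqref{eq:D}, uses no property of $L(\gamma)$. Replacing $L(\gamma)$ by an arbitrary metric evaluated at the endpoints, and taking a trivial connection, recovers that version as well.
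\end{remark}

\section{Computing the Distance on Spheres}\label{sec:spheres}

The applications in~\cite{WNPKS} take place on punctured spheres. We now let $\cE$ be the tangent bundle of the whole unit sphere $\s^n$, $n\geq2$, with its Levi-Civita connection. Then $MW_2^\nabla$ is invariant under all isometries of the sphere. By \eqref{eq:main}, computing it only requires the numbers $D(\eta_0,\eta_1)$ for $\eta_i=N_\cE(m_i,\Sigma_i)$. We assume that $r=d_{\s^n}(m_0,m_1)\in(0,\pi)$; the remaining values of $D$ are limits of these. Let $P$ be transport along the minimizing geodesic.

\subsection{The Shape Space of Triangles}

Up to scale, the space of planar triangle shapes is $\s^2$~\cite{Kendall}. Let $\lambda_i^2\ge\kappa_i^2$ be the eigenvalues of $\Sigma_i$, with $\lambda_i,\kappa_i>0$. Let $\psi$ be the angle from a major axis of $P\Sigma_0P^{-1}$ to a major axis of $\Sigma_1$, and put
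\[
G(x)=\lambda_0^2+\kappa_0^2+\lambda_1^2+\kappa_1^2-2\sqrt{(\lambda_0\lambda_1+\kappa_0\kappa_1)^2\cos^2x+(\lambda_0\kappa_1+\kappa_0\lambda_1)^2\sin^2x}.
\]
The appearance of circular arcs below is familiar from isoholonomic problems \cite{Montgomery}; see also \cite[Theorem 3.24]{Sol}.

\begin{proposition}
Let $\alpha(\beta)=\arccos(\cos\frac r2\cos\beta)$ and $q(\beta)=2\alpha(\beta)/\sin\alpha(\beta)$. On $\s^2$,
\[
D(\eta_0,\eta_1)^2=\min_{\beta\in[-\pi,\pi]}\Big\{q(\beta)^2\sin^2\tfrac r2+G\big(\psi-2\beta+q(\beta)\cos\tfrac r2\sin\beta\big)\Big\}.
\]
\end{proposition}

\begin{proof}
For a path $\gamma$, let $\vartheta(\gamma)$ be the angle of the rotation $P_\gamma P^{-1}$. A positive definite $2\times2$ matrix $M$ satisfies $(\tr M^{1/2})^2=\tr M+2\sqrt{\det M}$. It follows that $B(P_\gamma\Sigma_0P_\gamma^{-1},\Sigma_1)^2=G(\psi-\vartheta(\gamma))$.

The infimum in \eqref{eq:D} is attained, by Arzel\`a--Ascoli and the continuity of parallel transport under uniform convergence of uniformly Lipschitz paths. Every constant speed minimizer is the projection of a minimizing geodesic of $\gauss(\cE)$, and so is smooth. It also minimizes $\int_0^1|\dot\gamma|^2dt+G(\psi-\vartheta(\gamma))$. By Gauss--Bonnet, the first variation of $\vartheta$ is the signed area swept out. The Euler--Lagrange equation therefore says that $\gamma$ has constant geodesic curvature, so it runs along a circle. It makes less than one full turn. Otherwise, rotating its first turn about $m_0$ would preserve $L(\gamma)$ and $P_\gamma$ and produce a minimizer with a corner.

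Such arcs are indexed by the signed angle $-\beta$ that they make with the geodesic at $m_0$. Put $c=\cos\frac r2$ and $s=\sin\frac r2$, and place $m_0,m_1$ at $(c,\mp s,0)$. The arc is a rotation through an angle $2\alpha\in(0,2\pi)$ about an axis $(\sin\tau,0,\cos\tau)$. Its angular radius $\rho$ satisfies $\cos\rho=c\sin\tau$. Projecting $m_0$ orthogonally to the axis, and computing the initial velocity, gives
\[
\sin\rho\,(\cos\alpha,\sin\alpha)=(c\cos\tau,\,s),\qquad \sin\rho\,(\cos\beta,\sin\beta)=(\cos\tau,\,s\sin\tau).
\]
Hence $\alpha=\alpha(\beta)$. The length is $2\alpha\sin\rho=q(\beta)s$, and the total geodesic curvature is $2\alpha\cos\rho=q(\beta)c\sin\beta$. By symmetry, the arc arrives at the angle $+\beta$. Therefore $\vartheta=2\beta-q(\beta)c\sin\beta$ modulo $2\pi$.
\end{proof}

\subsection{Preshape Spheres of Arbitrary Dimension}

In high dimensions, it is simplest to use only the minimizing geodesic in \eqref{eq:D}. The error is controlled by the anisotropy of one covariance, independently of $n$.

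\begin{proposition}\label{prop:bounds}
Let $b=B(P\Sigma_0P^{-1},\Sigma_1)$, and let $\delta$ be the difference between the largest and smallest eigenvalues of $\Sigma_0^{1/2}$. On $\s^n$,
\[
r^2+\frac{b^2}{1+2\delta^2\sec^2(r/2)}\le D(\eta_0,\eta_1)^2\le r^2+b^2 .
\]
\end{proposition}

\begin{proof}
The upper bound is immediate. Given a path $\gamma$ from $m_0$ to $m_1$, let $O(t)\in SO(n+1)$ send $m_0$ to $\gamma(t)$ and act on $m_0^\perp$ by parallel transport. Then $\dot O=(\dot\gamma\gamma^T-\gamma\dot\gamma^T)O$, so $\|\dot O\|_F^2=2|\dot\gamma|^2$. Let $\vartheta_j\in[0,\pi]$ be the rotation angles of $O=O(1)$. The squared Riemannian distance from $I$ to $O$ is $2\sum_j\vartheta_j^2$, so $L(\gamma)^2\ge\sum_j\vartheta_j^2$. The largest angle is at least $r$, and $x^2-2(1-\cos x)$ is nonnegative and increasing on $[0,\pi]$. Hence
\[
L(\gamma)^2-r^2\ge\tr(I-O)-2(1-\cos r).
\]
Write $m_1=\cos r\,m_0+\sin r\,e$ with $e\perp m_0$. Write $O=RH$, where $R$ is the rotation through $r$ in the plane of $m_0$ and $e$. Then $H$ fixes $m_0$ and equals $P^{-1}P_\gamma$ on $m_0^\perp$. We have $\tr O=\tr H-(1-\cos r)(1+\langle He,e\rangle)$. Considering the largest rotation angle of $H$ shows that $1-\langle He,e\rangle\le\frac12\tr(I-H)$. With $z^2=\|H-I\|_F^2=2\tr(I-H)$, we obtain
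\[
L(\gamma)^2-r^2\ge\tr(I-H)-(1-\cos r)\big(1-\langle He,e\rangle\big)\ge\tfrac12\cos^2(r/2)\,z^2 .
\]
Next, regard $H$ as an operator on $m_0^\perp$. Proposition~\ref{prop:bures} and a computation in an eigenbasis of $\Sigma_0$ give
\[
B(H\Sigma_0H^{-1},\Sigma_0)\le\big\|(H-I)\Sigma_0^{1/2}-\Sigma_0^{1/2}(H-I)\big\|_F\le\delta z .
\]
Put $b_\gamma=B(P_\gamma\Sigma_0P_\gamma^{-1},\Sigma_1)$. The triangle inequality gives $b\le b_\gamma+\delta z$. By Cauchy--Schwarz,
\[
b^2\le\big(1+2\delta^2\sec^2(r/2)\big)\big(b_\gamma^2+L(\gamma)^2-r^2\big).
\]
Taking the infimum over $\gamma$ completes the proof.
\end{proof}

For instance, suppose that $r\le\pi/2$ and $\delta\le0.1$ for all pairs of components. Then the linear program with the closed form costs $r^2+b^2$ computes $MW_2^\nabla$ to within $2\%$, in every dimension.

\section{Conclusion \& Discussion}\label{sec:conclusion}

A metric connection suffices to compare Gaussian mixtures on any vector bundle by a finite linear program. The resulting distance extends that of~\cite{WNPKS}, and it is recovered from the unrestricted Wasserstein metric by measuring lengths of admissible curves. The two sides of the original identity always give these curves the same length. They agree as distances exactly when the holonomy lies in $\{\pm I\}$.

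Theorem~\ref{thm:rigidity} concerns Sasaki metrics. It says nothing about chordal distances obtained by embedding $\cE$ in a larger product bundle. The length characterization assumes positive definite covariances and finitely many components at each time, and we have not treated degenerate or infinite mixtures. Finally, evaluating $D$ on a general bundle is a geodesic problem on the finite-dimensional manifold $\gauss(\cE)$. Bounds like those of Proposition~\ref{prop:bounds} for the higher Kendall shape spaces would be a useful next step.

\end{document}
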